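# Which Dependence Between Income Shocks Prevents Identification of an Earnings Process?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an earnings process whose permanent and transitory shocks may be dependent within a period, and whose transitory component is a moving average of unknown, possibly infinite, order. We ask which forms of dependence prevent identification. Under a weak nongaussianity condition and a regularity condition on the coefficients, exactly one does: the permanent shock is a fixed nonzero multiple of the transitory shock plus independent noise. In that case the date of the transitory shock is lost, and we list the identified set of coefficients. In every other case the coefficients and each period's joint distribution of shocks are identified. The distributions may change over time and need only first moments. The regularity condition holds for every finite moving average whose coefficients are not all one. It fails for an AR(1), which nongaussian shocks can make completely invisible in earnings.

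**Keywords:** Earnings dynamics, dependent income shocks, unknown lag order, necessary and sufficient conditions for identification

## 1 Introduction

We study the permanent–transitory model of earnings with no bound on the length of the transitory process,

$$
y_t=v_t+w_t,\qquad v_t=v_{t-1}+\eta_t,\qquad w_t=\xi_t+a_1\xi_{t-1}+a_2\xi_{t-2}+\cdots,\qquad t\in\mathbb Z. \tag{1}
$$

Here $y_t$ is an individual's residual log earnings, $\eta_t$ is the permanent shock and $\xi_t$ is the transitory shock. The two shocks of a period may be dependent in any way.

When the shocks may be correlated, second moments in general only bound the decomposition (Ejrnæs and Browning, 2014). Point identification has been obtained from suitable ARMA orders (Morley, Nelson and Zivot, 2003) or from heteroskedasticity (Weber, 2011). The closest work is Ben-Moshe (2023). He allows arbitrary dependence and shows that a nongaussian transitory shock identifies an MA($q$) of known order when $a_1,a_q\notin\{0,1\}$. Ben-Moshe (2018) identifies distributions of dependent factors given the coefficients. With independent components, Hu, Moffitt and Sasaki (2019) treat ARMA processes of given orders, and Gouriéroux and Jasiak (2023) treat sums of AR(1) processes. Cheng (1992) and Gouriéroux and Zakoïan (2015) prove uniqueness of infinite moving averages of a scalar i.i.d. shock.

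We ask which forms of dependence remain harmless when the order is unknown. One form is harmful. Suppose that $\eta_t=\lambda\xi_t+e_t$, with $\lambda\ne0$ and $e_t$ independent of $\xi_t$. Then

$$
y_t=(v_t+\lambda\xi_{t+1})+(w_t-\lambda\xi_{t+1})
$$

is a second model of the form (1), whatever the distribution of $\xi_t$. Part of the permanent shock arrives a period early, and a transitory shock offsets it for that period. Our main result, Theorem 2, is the converse: under regularity and nongaussianity conditions, every other form of dependence identifies the whole model. For i.i.d. shocks we also remove the nongaussianity condition and obtain a characterization like that of Reiersøl (1950) for errors in variables. We know of no earlier necessary and sufficient condition for this model.

The proofs start from the method of differencing log characteristic functions (Ghurye and Olkin, 1962; Kagan, Linnik and Rao, 1973), which Ben-Moshe (2023) also uses. That method removes one unknown function at a time, and here there are infinitely many. We difference along periodic sequences, which removes a whole residue class of dates at once. A second argument, based on Wiener's lemma, turns the remaining ambiguity into an exact independence statement.

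## 2 Identification

Put $a(z)=1+\sum_{j\ge1}a_jz^j$ and $b(z)=(1-z)a(z)$, so that earnings growth is $\Delta y_t=\eta_t+b(L)\xi_t$. The data are the finite-dimensional distributions of $(\Delta y_t)_{t\in\mathbb Z}$. This covers a stationary series, and also a cohort followed from labour market entry, whose shocks are zero before entry. Short panels are treated in Corollary 1.

**Assumption 1.** *The pairs $(\eta_t,\xi_t)$, $t\in\mathbb Z$, are mutually independent, have mean zero, and have characteristic functions without zeros. Also $\sup_tE(|\eta_t|+|\xi_t|)<\infty$ and $\sum_j|a_j|<\infty$.*

Identification is relative to all models that satisfy Assumption 1, invertible or not. The later assumptions concern only the true model.

Call $(\eta_t,\xi_t)$ *linearly related with slope $\lambda$* if $\eta_t-\lambda\xi_t$ is independent of $\xi_t$. Constants count as normal random variables.

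**Assumption 2.** *For some $t$, either $\xi_t$ is nongaussian or $(\eta_t,\xi_t)$ is not linearly related.*

Normal marginals joined by a nongaussian copula satisfy this assumption.

For $\lambda\ne0$, call $\tilde a$ a *$\lambda$-redating* of $a$ if $\tilde b=(1-z)\tilde a$ satisfies

$$
\lambda+\gamma\tilde b(z)=z^k\big(\lambda+b(z)\big)\qquad\text{for some integer }k\ne0\text{ and some }\gamma\ne0. \tag{2}
$$

This moves the earnings response $(\lambda+a_j)_{j\ge0}$ by $k$ periods. For $k\ge1$ it means that $\gamma=-\lambda$ and

$$
\tilde a(z)=1+z+\cdots+z^{k-1}-z^ka(z)/\lambda .
$$

Negative $k$ is possible only when $\lambda=-1$.

Call $a$ *first-order* if $a(z)=(1+z+\cdots+z^{m-1})/(1-\rho z^m)$ for some $m\ge1$ and $|\rho|<1$. The case $m=1$ is an AR(1) or white noise.

**Theorem 1.** *Let (1) satisfy Assumptions 1 and 2, with $a$ not first-order. Then every observationally equivalent $\tilde a\ne a$ is a redating of $a$.*

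Equation (2) gives $\gamma\tilde a_{j+k}=a_j$ for all large $j$. The tail of the coefficient sequence is therefore identified up to scale and shift, and any autoregressive roots are identified. To determine when a redating is actually possible, we restrict the true coefficients.

**Assumption 3.**

*(i) The $a_j$ decay geometrically.*

*(ii) If $a(z)$ is rational, the degree of its numerator is at least that of its denominator.*

*(iii) There are no $\kappa\in\mathbb C$ and $|\omega|=1$ for which $(b(z)+\kappa)(b(\omega/z)+\kappa)$ is constant on $|z|=1$.*

The Appendix checks that Assumption 3 excludes first-order $a$, and that it holds for:

- every finite moving average except $1+z+\cdots+z^q$, $q\ge0$;
- every ARMA($p,q$) with $q>p$ and $a_1\ne1$;
- the ARMA(1,1) $(1+\theta z)/(1-\rho z)$ with $\theta\notin\{0,1,-\rho,(1-\rho)/(1+\rho)\}$;
- every nonrational $a$ with geometric decay.

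For an MA(1) it reduces to Ben-Moshe's condition $a_1\notin\{0,1\}$.

**Theorem 2.** *Let (1) satisfy Assumptions 1–3, and consider the condition*

$$
\text{for some }\lambda\ne0,\quad \eta_t-\lambda\xi_t\text{ is independent of }\xi_t\text{ for every }t. \tag{3}
$$

*(i) If (3) fails, then $a$ and the distribution of every $(\eta_t,\xi_t)$ are identified.*

*(ii) If (3) holds, then the identified set of coefficients is infinite and consists exactly of $a$ and its $\lambda$-redatings.*

Thus one period of nonlinear dependence identifies the model at all dates. So does one change in the slope of a linear relation between nondegenerate shocks. With i.i.d. shocks, Assumption 2 can be dropped.

**Corollary 1.** *Let (1) satisfy Assumptions 1 and 3, with i.i.d. shocks. Then $a$ is unidentified if and only if the shocks are linearly related and either the slope is nonzero or $\xi_t$ is normal. Among models with i.i.d. shocks and order at most $\bar q$, the growth rates from $\bar q+3$ consecutive periods of earnings determine the law of the whole growth process.*

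The next theorem shows that both theorems need some restriction on $a$.

**Theorem 3.**

*(i) For each $\rho\in[0,1)$ there are i.i.d. shocks satisfying Assumption 1, with $\xi_t$ nongaussian, such that $a(z)=1/(1-\rho z)$ makes $\Delta y_t$ i.i.d. standard Laplace.*

*(ii) For $a(z)=1/(1-z/2-z^2/4)$ there are i.i.d. shocks satisfying Assumption 1 that are not linearly related and do not identify $a$.*

In part (i) the data carry no information about $\rho$. Nongaussianity of the transitory shock, which suffices for the MA($q$) of Ben-Moshe (2023), therefore does not suffice for an AR(1), even when the order is known.

A stronger condition on the shocks removes all restrictions on $a$ beyond summability. Let $\varphi_t(x_1,x_2)$ be the log characteristic function of $(\eta_t,\xi_t)$. Its derivatives are taken in the sense of distributions.

**Lemma 1.** *Let (1) satisfy Assumption 1. Suppose that for some $t$, no operator $(\partial_2+\mu_1\partial_1)\cdots(\partial_2+\mu_N\partial_1)$ with real $\mu_i$ annihilates $\varphi_t$. Then $a$ is identified. The condition holds if $(\eta_t,\xi_t)=JZ+Z'$, where $J,Z,Z'$ are independent, $J$ is a nondegenerate Bernoulli variable, $Z$ and $Z'$ are centred bivariate normal, and $Z$ is nonsingular.*

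Here $J$ may indicate a job change and $Z$ the raise and relocation bonus that come with it, as in Ben-Moshe's motivating example.

## 3 Summary

Under Assumptions 1–3, the order of the transitory process need not be known or finite. Identification fails only when the shocks are linearly related with a common nonzero slope, and the coefficients are then determined up to redating. Outside Assumption 3, in particular for pure autoregressions, we give sufficient conditions and counterexamples but no exact characterization. Our results for time-varying distributions use the whole growth process, so they complement the fixed-length panel theorem of Ben-Moshe (2023).

## A Appendix

We use two classical results.

**Theorem A.1** (Marcinkiewicz, 1939). *A random variable whose log characteristic function is a polynomial is normal.*

**Theorem A.2** (Wiener, 1932). *If a function on the unit circle has summable Fourier coefficients and no zeros, then its reciprocal has summable Fourier coefficients.*

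Tildes denote an observationally equivalent model. We identify $f\in\ell^1(\mathbb Z)$ with $\sum_jf_jz^j$, and write $\langle s,f\rangle=\sum_js_jf_j$ for bounded $s$. Put

$$
V=\operatorname{span}_{\mathbb R}\{1,b\},\qquad F_ts=\big(\langle s,z^t\rangle,\langle s,z^tb\rangle\big).
$$

Since $b(0)=1$ and $b(1)=0$, we have $b_m\ne0$ for some $m\ge1$. Hence each $F_t$ maps $\ell^1$ onto $\mathbb R^2$.

The moment bound gives all $\varphi_t$ and $\tilde\varphi_t$ a common Lipschitz constant on a disc about the origin. For finitely supported $s$, both $\sum_t\varphi_t(F_ts)$ and $\sum_t\tilde\varphi_t(\tilde F_ts)$ equal the continuous logarithm of $E\exp(i\sum_ts_t\Delta y_t)$. It follows that

$$
\sum_t\big[\varphi_t(F_tu+F_th)-\varphi_t(F_tu)\big]=\sum_t\big[\tilde\varphi_t(\tilde F_tu+\tilde F_th)-\tilde\varphi_t(\tilde F_tu)\big] \tag{4}
$$

for every $h\in\ell^1$ and every $u\in\ell^\infty$ of sufficiently small norm.

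To see this, truncate $u$ and $h$ to $[-N,N]$. Outside a finite set of $t$ that does not depend on $N$, all arguments lie in the disc. There the $t$th term on the left is bounded by a constant times $|h_t|+\sum_j|b_jh_{t+j}|$, which is summable in $t$. The right side is bounded in the same way. Dominated convergence gives (4).

Call $\nu\in\mathbb R^2$ *admissible* for a subspace $U\subset\ell^1$ if $\alpha\nu_1+\beta\nu_2=0$ whenever $\alpha+\beta b\in U$.

**Lemma A.1.** *Let $n$ be sufficiently large. Let $U_1,\dots,U_{2n-1}$ list the spaces $z^kV$ with $k\ne0$ and the spaces $z^k\tilde V$, for $-n/2<k\le n/2$. If $\nu^i$ is admissible for $U_i$ for each $i$, then $\partial_{\nu^1}\cdots\partial_{\nu^{2n-1}}\varphi_t$ is constant for every $t$.*

**Proof.** By shifting time it is enough to treat $\varphi_0$.

*Step 1: wrapping modulo $n$.* Let $\Pi_n:\ell^1\to\mathbb R^n$ sum the coefficients in each residue class, and put $W=V+\tilde V$. We claim that for large $n$, $\Pi_n$ is injective on $W+z^kW$ whenever $|k|\le n/2$.

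Since $W$ has finite dimension, there is a $K$ such that every $f\in W$ has at most a quarter of its norm outside $[0,K]$. If $K<|k|\le n/2$, the blocks $[0,K]$ and $[k,k+K]$ are disjoint modulo $n$, so

$$
\|\Pi_n(f+z^kg)\|_1\ge\tfrac12(\|f\|_1+\|g\|_1),\qquad f,g\in W.
$$

The spaces with $|k|\le K$ all lie in one finite-dimensional space. The same tail bound, with a single longer block, makes $\Pi_n$ injective on it for large $n$.

*Step 2: removing all but one residue class.* The functional $\alpha+\beta b\mapsto\alpha\nu^i_1+\beta\nu^i_2$ vanishes on $V\cap U_i$. It therefore extends to a functional on $V+U_i$ that vanishes on $U_i$. By Step 1, the extension is $\langle d^i,\cdot\rangle$ for an $n$-periodic sequence $d^i$.

Thus $F_td^i=\nu^i$ for $t\equiv0\pmod n$. Also $F_td^i=0$ for all $t\equiv k$ if $U_i=z^kV$, and $\tilde F_td^i=0$ for all $t\equiv k$ if $U_i=z^k\tilde V$.

For small $\varepsilon$, take successive differences of (4) in $u$, at $u=0$, with increments $\varepsilon d^1,\dots,\varepsilon d^{2n-1}$. Only the terms on the left with $t\in n\mathbb Z$ survive:

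$$
\sum_{t\in n\mathbb Z}\big[H_t(F_th)-H_t(0)\big]=0,\qquad H_t=D_{\varepsilon\nu^1}\cdots D_{\varepsilon\nu^{2n-1}}\varphi_t, \tag{5}
$$

where $D_\nu\varphi=\varphi(\cdot+\nu)-\varphi$.

*Step 3: isolating one date.* Fix $m\ge1$ with $b_m\ne0$, and take $n>m$ so large that $\sum_{j\ge n}|b_j|<|b_m|$. Given $x\in\mathbb R^2$, we seek $h$ supported on $\{0\}\cup(m+n\mathbb Z)$, with $h_0=x_1$ and

$$
b_mh_{ln+m}+\sum_{j\ge1}b_{m+jn}h_{(l+j)n+m}=x_2\mathbf 1\{l=0\}-x_1b_{-ln},\qquad l\in\mathbb Z.
$$

The diagonal term dominates, so a Neumann series gives a solution in $\ell^1$. Then $F_0h=x$ and $F_{ln}h=0$ for $l\ne0$. By (5), $H_0(x)=H_0(0)$. Divide by $\varepsilon^{2n-1}$ and let $\varepsilon\to0$. $\square$

**Proof of Theorem 1.** Suppose that $\tilde a\ne a$ is not a redating of $a$. We show that Assumption 2 fails.

*Step 1: the intersections.* For $k>0$, a nonzero element of $V\cap z^kV$ vanishes at $z=0$, so it is a multiple of $b-1$. Then $b-1=z^k(\alpha+\rho b)$, and setting $z=1$ gives $\alpha=-1$. Hence $b=(1-z^k)/(1-\rho z^k)$, with $|\rho|<1$ by summability of $a$. This would make $a$ first-order. So $V\cap z^kV=\{0\}$ for $k>0$, and hence for all $k\ne0$.

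Suppose next that $z^k(\lambda+b)=\lambda'+\gamma\tilde b$. Setting $z=1$ gives $\lambda'=\lambda$. If $k=0$ or $\lambda=0$, comparing lowest terms gives $b=\tilde b$, which is excluded. If $\gamma=0$, then $V\cap z^kV\ne\{0\}$. In the remaining case $\tilde a$ is a redating.

So every $V\cap z^k\tilde V$ contains only constants. Since $\dim\tilde V=2$, it contains $1$ for at most two values of $k$. In Lemma A.1 we may therefore take two directions equal to $(0,1)$ and choose the others freely. Hence $\partial_2^2\varphi_t$ is a polynomial for every $t$.

*Step 2: $\xi_t$ is normal.* Drop the index $t$. By Step 1, $\varphi$ is a polynomial in $x_2$. Its coefficients are continuous in $x_1$, and those of degree at least two are polynomials in $x_1$. Theorem A.1, applied at $x_1=0$, shows that $\xi$ is normal. If $\xi=0$ the pair is linearly related. Otherwise rescale $\xi$ to have variance one.

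For real $x_1$, the function $\zeta\mapsto Ee^{ix_1\eta+i\zeta\xi}$ is entire, so it equals $e^{\varphi(x_1,\zeta)}$ on $\mathbb C$. Taking moduli gives

$$
\operatorname{Re}\varphi(x_1,\zeta)\le(\operatorname{Im}\zeta)^2/2 .
$$

Therefore $\varphi=C(x_1)+R(x_1)x_2-B(x_1)x_2^2/2$ with $|B|\le1$. As $B$ is a polynomial, $B\equiv B(0)=1$. Letting $\zeta\to\pm i\infty$ in the same inequality shows that $R$ is real.

*Step 3: the pair is linearly related.* Fourier inversion in $x_2$, with continuity in $x_1$, shows that for almost every $s$ the characteristic function of $\eta$ given $\xi=s$ is

$$
\chi_s(x)=\exp\{C(x)+R(x)^2/2-isR(x)\}.
$$

Its modulus $r(x)$ is positive, continuous and free of $s$, with $r(0)=1$. The Cauchy–Schwarz inequality gives

$$
|\chi_s(x+x')-\chi_s(x)\chi_s(x')|^2\le1-r(x')^2,
$$

and by continuity this holds for every $s$.

If $R(x+x')\ne R(x)+R(x')$, choose $s$ so that $\chi_s(x+x')$ and $\chi_s(x)\chi_s(x')$ have opposite phases. Then $r(x+x')^2\le1-r(x')^2$. This is impossible when $x$ lies in a given bounded set and $x'$ is small enough. So $R$ is additive for such arguments, and continuity gives $R(x)=-\lambda x$ for some $\lambda$. The conditional law of $\eta-\lambda\xi$ is then free of $s$.

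This holds at every $t$, contrary to Assumption 2. $\square$

**Verification of the claims about Assumption 3.** For first-order $a$,

$$
b-\frac1{1+\rho}=\frac{\rho-z^m}{(1+\rho)(1-\rho z^m)}
$$

has constant modulus on the circle, so (iii) fails with $\omega=1$.

For a finite moving average, the product in (iii) is constant only if $b+\kappa$ is a monomial, that is, $b=1-z^{q+1}$.

For an ARMA($p,q$) with $q\ge p$, $b$ has a pole of order $q+1-p$ at infinity, so a constant product requires $\kappa=-1$. If $a_1\ne1$, then $b-1$ has a simple zero at the origin, and a constant product also requires $q=p$.

For the ARMA(1,1), $b-1=z(\theta+\rho-1-\theta z)/(1-\rho z)$. When $\theta\notin\{0,-\rho\}$, a constant product requires $\theta+\rho-1=\theta\rho\omega$. This gives the other two excluded values.

The nonrational case follows from the continuation argument in Step 4 below, which uses only (i). $\square$

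**Proof of Theorem 2.** By Theorem 1, either $\tilde a=a$ or (2) holds. In the first case set $(\lambda,\gamma,k)=(0,1,0)$. Put $f=\lambda+b$ and $\tilde f=\lambda+\gamma\tilde b=z^kf$. Let $\psi_t$ and $\tilde\psi_t$ be the log characteristic functions of

$$
(\eta_t-\lambda\xi_t,\ \xi_t)\qquad\text{and}\qquad(\tilde\eta_t-\lambda\tilde\xi_t/\gamma,\ \tilde\xi_t/\gamma).
$$

Then (4) holds with $\psi_t$ and $G_ts=(s_t,\langle s,z^tf\rangle)$ in place of $\varphi_t$ and $F_t$, and likewise with tildes.

*Step 1: second derivatives without second moments.* Let the $u_t$ be i.i.d. with a smooth density supported in a small interval about zero. The vector $G_tu$ is an invertible linear image of $(u_t,u_{t+m})$ plus an independent bounded vector. It thus has a smooth, compactly supported density that does not depend on $t$. So $\Psi_t(x)=E\psi_t(x+G_tu)$ is smooth, and its derivatives of each order are bounded near the origin uniformly in $t$. Define $\tilde\Psi_t$ in the same way.

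Take expectations in (4), and differentiate term by term in $h_i$ and $h_j$. For each $h\in\ell^1$ this gives

$$
\sum_{r=0}^3\sum_tc^r_tM^r_{i-t,\,j-t}=0\qquad\text{for all }i,j, \tag{6}
$$

where the arrays $M^r$ have generating functions

$$
M^0=1,\qquad M^1=f(z_1)+f(z_2),\qquad M^2=f(z_1)f(z_2),\qquad M^3=\tilde f(z_1)+\tilde f(z_2).
$$

The coefficients are the bounded sequences

$$
c^0_t=\partial_1^2\Psi_t-\partial_1^2\tilde\Psi_t,\qquad c^1_t=\partial_1\partial_2\Psi_t,\qquad c^2_t=\partial_2^2\Psi_t-\partial_2^2\tilde\Psi_{t-k},\qquad c^3_t=-\partial_1\partial_2\tilde\Psi_t,
$$

with each $\Psi_t$ evaluated at $G_th$ and each $\tilde\Psi_t$ at $\tilde G_th$. We have used $\tilde f(z_1)\tilde f(z_2)=(z_1z_2)^kM^2$.

*Step 2: a rank criterion.* Suppose that (6) holds with $r$ restricted to a set $I$. Suppose also that, for every $|\omega|=1$, the functions $z\mapsto M^r(z,\omega/z)$, $r\in I$, are linearly independent over $\mathbb C$. We claim that $c^r=0$ for all $r\in I$.

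Setting $i=j+d$ turns (6) into the convolution equations

$$
\sum_{r\in I}K_{dr}*c^r=0,\qquad K_{dr}(l)=M^r_{l+d,\,l}.
$$

The transform $\hat K_{dr}(\omega)=\sum_lK_{dr}(l)\omega^l$ is the coefficient of $z^d$ in $M^r(z,\omega/z)$. By compactness, finitely many values of $d$ give a matrix $\hat K(\omega)$ of full column rank on the whole circle. By Theorem A.2, its left inverse $(\hat K^*\hat K)^{-1}\hat K^*$ has summable Fourier coefficients. Convolving the equations with these coefficients proves the claim.

The set $I=\{0,1,2\}$ meets the rank condition. A linear relation involving $M^2$ would contradict Assumption 3(iii). A relation between $M^0$ and $M^1$ alone would force $b_j=0$ for all $j\ge1$.

*Step 3: the case $\tilde a=a$.* Here $M^3=M^1$, so Step 2 gives $c^0=c^1+c^3=c^2=0$. Since $G_t$ is onto, $\Psi_t-\tilde\Psi_t$ has zero Hessian everywhere and is affine. Shrinking the support of $u$ shows that $\varphi_t-\tilde\varphi_t$ is affine. It vanishes at the origin, and so does its gradient because the shocks have mean zero. Hence $\varphi_t=\tilde\varphi_t$.

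*Step 4: the case of a redating.* We show that $c^1=0$. Write $\{f,\tilde f\}=\{g,z^\ell g\}$, where $\ell=|k|\ge1$. By Assumption 3(i), $g$ is analytic in a disc of radius greater than one.

Suppose first that $a$ is not rational. A linear relation among the four functions in Step 2 can be written as

$$
g(z)\big[\beta_1+\beta_3z^\ell+\beta_2g(\omega/z)\big]=-\beta_0-\big[\beta_1+\beta_3(\omega/z)^\ell\big]g(\omega/z).
$$

The bracket on the left and the whole right side are analytic on a neighbourhood of $|z|\ge1$, with at most a pole at infinity. If that bracket were not identically zero, $g$ would extend meromorphically to the Riemann sphere and so would be rational. The bracket therefore vanishes. Letting $z\to\infty$ gives $\beta_3=0$. As $g$ is not constant, $\beta_1=\beta_2=0$, and then $\beta_0=0$. Step 2 applies with $I=\{0,1,2,3\}$.

Suppose next that $a$ is rational. Write $g=P/A$ with polynomials $P,A$ and $A(0)=1$. By Assumption 3(ii), $f$ has a pole at infinity, and hence so does $z^\ell g$. Thus $d=\ell+\deg P$ exceeds both $\deg A$ and $\deg P$.

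Apply the filter $A$ to both indices of (6), which multiplies each $M^r$ by $A(z_1)A(z_2)$. Among the four resulting polynomials, the only monomial $z_1^iz_2^j$ with $i-j=d$ is $z_1^d$. It occurs only in

$$
z_1^\ell P(z_1)A(z_2)+A(z_1)z_2^\ell P(z_2),
$$

and its coefficient is nonzero. The equations with $i-j=d$ therefore show that the sequence multiplying this array is zero. If $z^\ell g=f$, that sequence is $c^1$. Otherwise it is $c^3$, and Step 2 with $I=\{0,1,2\}$ then gives $c^1=0$.

In all cases $\partial_1\partial_2\Psi_t\equiv0$. Shrinking the support of $u$ gives $\psi_t(x_1,x_2)=\psi_t(x_1,0)+\psi_t(0,x_2)$. So an observationally equivalent $\lambda$-redating forces (3) with the same $\lambda$. Together with Step 3, this proves (i).

*Step 5: the converse.* Assume (3), and put $e_t=\eta_t-\lambda\xi_t$. The variables $e_t,\xi_t$, $t\in\mathbb Z$, are mutually independent. Given a redating (2), set

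$$
\tilde\eta_t=e_t+\lambda\xi_{t+k},\qquad\tilde\xi_t=\gamma\xi_{t+k}.
$$

These shocks satisfy Assumption 1, and

$$
\tilde\eta_t+\tilde b(L)\tilde\xi_t=e_t+L^k\big(\lambda+b(L)\big)\xi_{t+k}=\Delta y_t .
$$

For $k\ge1$ we have $\gamma(\tilde b-1)=z^k(\lambda+b)$, so different $k$ give different $\tilde a$. Finally, the slope in (3) is unique, because $E(\eta_t\mid\xi_t)=\lambda\xi_t$ and some $\xi_t$ is nondegenerate by Assumption 2. By Step 4, no other redating is observationally equivalent. $\square$

**Proof of Corollary 1.** Outside the stated case, Assumption 2 holds and (3) fails, so Theorem 2(i) applies. If the slope is nonzero, the construction in Step 5 above gives equivalent models without using Assumption 2. If the slope is zero and $\xi_t$ is normal, take $\tilde a(z)=a(z)(1-2z)/(1-z/2)$ and $\tilde\xi_t=\xi_t/2$. This all-pass change preserves the spectrum of the Gaussian process $w$, which is independent of $\eta$.

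For the last claim, let $\Lambda(s)=\sum_t\varphi_t(F_ts)$ for finitely supported $s$. Let $s^I$ be $s$ with its entries outside $I$ set to zero. Each term of $\Lambda$ involves at most $\bar q+2$ consecutive entries, so

$$
\Lambda(s^{[t,\infty)})-\Lambda(s^{[t+1,\infty)})=\Lambda(s^{[t,t+\bar q+1]})-\Lambda(s^{[t+1,t+\bar q+1]}).
$$

Summing over $t$ and using stationarity expresses $\Lambda$ through the law of $\bar q+2$ consecutive growth rates. $\square$

**Proof of Theorem 3.** (i) Let $S$ be a symmetric random sign and $E_1,E_2$ standard exponential variables, all independent. Let $(\eta_t+\xi_t,\xi_t)$ equal

$$
(SE_1,0),\qquad(SE_1,SE_2),\qquad(0,SE_2)
$$

with probabilities $\rho^2$, $2\rho(1-\rho)$ and $(1-\rho)^2$. Its characteristic function is

$$
\frac{\rho^2(1+x_2^2)+2\rho(1-\rho)(1-x_1x_2)+(1-\rho)^2(1+x_1^2)}{(1+x_1^2)(1+x_2^2)}
=\frac{1+\big((\rho-1)x_1+\rho x_2\big)^2}{(1+x_1^2)(1+x_2^2)},
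$$

which has no zeros. In particular, $\xi_t$ has characteristic function $(1+\rho^2x_2^2)/(1+x_2^2)$. It is the innovation of the Laplace AR(1) (see Dewald and Lewis, 1985), and a telescoping product shows that $w_t$ is standard Laplace.

Now

$$
(\Delta y_t,w_t)=(\eta_t+\xi_t,\xi_t)+(\rho-1,\rho)\,w_{t-1},
$$

and the characteristic function of the last term cancels the numerator above. So $\Delta y_t$ and $w_t$ are independent standard Laplace variables.

If $w_{t-1}$ is independent of $(\Delta y_1,\dots,\Delta y_{t-1})$, then so is $(\Delta y_t,w_t)$. By induction, $\Delta y_1,\dots,\Delta y_t,w_t$ are mutually independent for every $t$. Stationarity completes the proof.

(ii) Here $b=1+zg$ with $g=(z-2)/(4-2z-z^2)$. Clearing denominators verifies that, on $|z|=1$,

$$
2\operatorname{Re}(zg)=-9-32\operatorname{Re}g-25|g|^2. \tag{7}
$$

Let $(e_t,n_t)$ be centred normal with unit variances and covariance $\sigma=1/100$. Let $\zeta_t$ be an independent standard Laplace variable. Put $\xi_t=\zeta_t+n_t$ and $\eta_t=e_t-\xi_t$, so that

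$$
\Delta y_t=g(L)\zeta_{t-1}+\big[e_t+g(L)n_{t-1}\big].
$$

These shocks are not linearly related. Fourth cumulants would force the slope to be $-1$, but $\operatorname{Cov}(\eta_t+\xi_t,\xi_t)=\sigma\ne0$.

Let $(e'_t,n'_t)$ be i.i.d. centred normal, independent of $\zeta$, with variances $1-9\sigma$ and $1-25\sigma$ and covariance $-16\sigma$. By (7), the Gaussian process in brackets has the same spectrum as $e'_t+g(L)n'_t$. Moreover $g=-1+\tilde b/2$ for $\tilde a(z)=(1+z/2)a(z)$. The shocks $\tilde\xi_t=(\zeta_{t-1}+n'_t)/2$ and $\tilde\eta_t=e'_t-2\tilde\xi_t$ therefore give an equivalent model with $\tilde a\ne a$. $\square$

**Proof of Lemma 1.** Suppose that $\tilde a\ne a$. If $b=z^kf$ with $f$ in $V$ or $\tilde V$, then $f(1)=0$, so $f$ is a multiple of $b$ or $\tilde b$. Comparing lowest terms gives $k=0$ and rules out $\tilde b$. Thus no $U_i$ in Lemma A.1 contains $b$, and each $U_i$ has an admissible vector of the form $(\mu_i,1)$. Lemma A.1 gives $\partial_2\prod_i(\partial_2+\mu_i\partial_1)\varphi_t=0$, a contradiction.

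In the example, $\varphi_t$ is a quadratic polynomial plus $\log(1-\pi+\pi e^{-Q})$, where $\pi=P(J=1)$ and $Q$ is a positive definite quadratic form. Near the origin the logarithm equals $\sum_j\kappa_jQ^j$. Infinitely many $\kappa_j$ are nonzero, because the logarithm is analytic, bounded and nonconstant as a function of $Q\ge0$.

For $j\ge N$ and nonzero real directions $\nu^i$,

$$
\partial_{\nu^1}\cdots\partial_{\nu^N}Q^j=Q^{j-N}\Big[\frac{j!}{(j-N)!}\prod_i\partial_{\nu^i}Q+Q\cdot(\text{a polynomial})\Big].
$$

This is nonzero, since $Q$ is irreducible over $\mathbb R$ and cannot divide a product of nonzero linear forms. Different $j$ give homogeneous terms of different degrees, so no such operator annihilates $\varphi_t$. $\square$

## References

Ben-Moshe, D. (2018). Identification of joint distributions in dependent factor models. *Econometric Theory* 34, 134–165.

Ben-Moshe, D. (2023). Identifying an earnings process with dependent contemporaneous income shocks. arXiv:2303.08460.

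Cheng, Q. (1992). On the unique representation of non-Gaussian linear processes. *Annals of Statistics* 20, 1143–1145.

Dewald, L. S. and Lewis, P. A. W. (1985). A new Laplace second-order autoregressive time-series model, NLAR(2). *IEEE Transactions on Information Theory* 31, 645–651.

Ejrnæs, M. and Browning, M. (2014). The persistent–transitory representation for earnings processes. *Quantitative Economics* 5, 555–581.

Ghurye, S. G. and Olkin, I. (1962). A characterization of the multivariate normal distribution. *Annals of Mathematical Statistics* 33, 533–541.

Gouriéroux, C. and Jasiak, J. (2023). Dynamic deconvolution and identification of independent autoregressive sources. *Journal of Time Series Analysis* 44, 151–180.

Gouriéroux, C. and Zakoïan, J.-M. (2015). On uniqueness of moving average representations of heavy-tailed stationary processes. *Journal of Time Series Analysis* 36, 876–887.

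Hu, Y., Moffitt, R. and Sasaki, Y. (2019). Semiparametric estimation of the canonical permanent-transitory model of earnings dynamics. *Quantitative Economics* 10, 1495–1536.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift* 44, 612–618.

Morley, J. C., Nelson, C. R. and Zivot, E. (2003). Why are the Beveridge–Nelson and unobserved-components decompositions of GDP so different? *Review of Economics and Statistics* 85, 235–243.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 375–389.

Weber, E. (2011). Analyzing U.S. output and the Great Moderation by simultaneous unobserved components. *Journal of Money, Credit and Banking* 43, 1579–1597.

Wiener, N. (1932). Tauberian theorems. *Annals of Mathematics* 33, 1–100.
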